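# The pre-log of single-input Gaussian broadcast with feedback is given by the Brascamp–Lieb inequality for almost all gains, but not for all

Claude

*Autonomous unpublished manuscript*

*Abstract*—When single-antenna receivers share one noise source, feedback raises the pre-log of the Gaussian broadcast channel to the cut-set bound. We show that in general a different bound is the right one. We consider one transmit antenna, noiseless feedback, $K$ multi-antenna receivers, and any noise covariance that is nonsingular at each individual receiver. For all channel gains outside countably many hyperplanes, we determine the capacity region to within a gap that does not depend on the power. Its shape is the dual of a Brascamp–Lieb polytope. The restriction on the gains cannot be removed: for every $K\ge5$ we construct a channel with integer coefficients whose pre-log is exactly four, although almost every perturbation of its gains has pre-log above $3K/4$. It follows that the cut-set bound can overestimate the pre-log by an arbitrarily large factor, even for single-antenna receivers in general position.

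## I. INTRODUCTION

Feedback enlarges the capacity region of the Gaussian broadcast channel [1]. Wigger and Gastpar [2] discovered that it can even change the pre-log: two receivers with anti-correlated noises attain a pre-log of two from a single transmit antenna. They motivated such noises by an outside interferer heard at both receivers. This raises the question of what happens with many receivers and several interferers.

Two partial answers are known, both for single-antenna receivers. Gastpar, Lapidoth, Steinberg, and Wigger [3] determined the pre-log for two receivers, and for $K$ receivers whose noise covariance has rank one. In both cases it meets the cut-set bound. Ardestanizadeh, Minero, and Franceschetti [4] showed that a covariance of rank $r$ permits a pre-log of at most $K-r+1$, and that some covariance of rank $r$ attains this value.

The main result of this paper answers the question for every covariance that is nonsingular at each receiver, any number of receive antennas, and almost all gains. The answer is in general smaller than the cut-set bound. Each receiver hears a certain subspace of linear combinations of the interferers, and the pre-log region is determined by how these subspaces can meet one further subspace. The converse holds for all gains and rests on the Brascamp–Lieb inequality in the form of [5].

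Our second result is a different converse, which shows that special gains can be far worse than typical ones. In our example any two receivers together can recover the input exactly, so the cut-set bound imposes no trade-off between them. Nevertheless the pre-log stays at four as the number of receivers grows. Etkin and Ordentlich [6] found a discontinuity at rational gains for the interference channel without feedback. Our proof is of another kind, because it must allow inputs that depend on the past noise.

We also treat feedback from only some antennas, and the $K$-user version of the interference channel in [2]. We do not determine the pre-log at all exceptional gains. Noiseless feedback is assumed throughout; for the effect of feedback noise see [3].

Several ingredients are borrowed. Broadcasting one description of the noise that helps several receivers goes back to Dueck [7]. The nearly invariant sets of monomials in our scheme come from interference alignment [8], [9]. The entropy form of the Brascamp–Lieb inequality is developed in [10], [11]. Conditionally independent copies were used to prove entropy inequalities by Zhang and Yeung [12], and our repeated doubling resembles the reflection arguments of [13].

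## II. THE MODEL

Receiver $k\in\{1,\dots,K\}$ has $m_k\ge1$ antennas. For a real time-$t$ input $x_t$ it observes

$$Y_{k,t}=g_kx_t+A_kW_t\in\mathbb R^{m_k}.\tag{1}$$

The $W_t$ are iid centered Gaussian vectors in $\mathbb R^r$ with nonsingular covariance. Each gain vector $g_k$ is nonzero, and each matrix $A_k$ has rank $m_k$. Stacking them gives a vector $g\in\mathbb R^m$ and an $m\times r$ matrix $A$, which we take to have rank $r$. Every joint noise covariance $\Sigma$ with nonsingular diagonal blocks $\Sigma_k$ arises in this way. We write $V_k\subseteq\mathbb R^r$ for the row space of $A_k$.

The messages $M=(M_1,\dots,M_K)$ are independent, and $M_k$ is uniform on $\{1,\dots,\lfloor e^{nR_k}\rfloor\}$. All logarithms are natural. The input $X_t$ is a function of $M$ and of all outputs before time $t$, subject to

$$\frac1n\sum_{t=1}^n\mathsf E[X_t^2]\le P.$$

Receiver $k$ guesses $M_k$ from its own outputs. The capacity region $\mathcal C(P)$ is the closure of the set of rate tuples for which the error probability can be made to vanish as $n\to\infty$.

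Without using the feedback, one can send a message common to all receivers at any rate below

$$C_0(P)=\min_k\tfrac12\log\bigl(1+P\,g_k^{\mathsf T}\Sigma_k^{-1}g_k\bigr).$$

This differs from $\frac12\log(1+P)$ by a bounded amount.

## III. THE MAIN RESULTS

*Definition 1:* The pre-log is

$$\kappa=\limsup_{P\to\infty}\ \frac{\max\{\sum_kR_k:R\in\mathcal C(P)\}}{\frac12\log(1+P)}.$$

In terms of the individual pre-logs $d_k$, the cut-set bound requires $\sum_{k\in\mathcal S}d_k\le1$ for each set $\mathcal S$ of receivers whose outputs do not determine the input. It says nothing about other sets.

*Definition 2:* For a nonzero subspace $T\subseteq\mathbb R^r$, let $d(T)\in\mathbb R^K$ have entries

$$d_k(T)=\frac{\dim(T\cap V_k)}{\dim T}.$$

Let $\mathcal P$ be the set of nonnegative vectors that are dominated by a convex combination of the finitely many vectors $d(T)$.

If the transmitter broadcasts a fine description of the noise combinations in $T$, then $d_k(T)$ is the fraction of it that concerns Receiver $k$. The choice $T=V_k$ shows that $\mathcal P$ contains the unit vectors. By the separation theorem,

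$$\mathcal P=\{d\ge0:\ c^{\mathsf T}d\le1\text{ for all }c\in\mathcal Q\},\tag{2}$$

where $\mathcal Q\subseteq[0,1]^K$ is the polytope of all $c\ge0$ with

$$\sum_kc_k\dim(T\cap V_k)\le\dim T\quad\text{for all subspaces }T.\tag{3}$$

These are exactly the exponents for which the local Brascamp–Lieb inequality holds (see Appendix A).

*Definition 3:* Let $\mathbb F$ be the subfield of $\mathbb R$ generated by the entries of $A$. The gains are *incommensurable* if no nonzero $\lambda\in\mathbb F^m$ satisfies both $\lambda^{\mathsf T}A=0$ and $\lambda^{\mathsf T}g=0$.

Since $\mathbb F$ is countable, for each $A$ this excludes only countably many hyperplanes of gain vectors.

*Theorem 1:* For every channel (1) there is a constant $\gamma$ such that

$$\mathcal C(P)\subseteq(C_0(P)+\gamma)\,\mathcal P\quad\text{for all }P>0.\tag{4}$$

If the gains are incommensurable, then also

$$C_0(P)\,\mathcal P\subseteq\mathcal C(P)\quad\text{for all }P>0,\tag{5}$$

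and consequently

$$\kappa=\max_{T\ne0}\ \frac{\sum_k\dim(T\cap V_k)}{\dim T}.\tag{6}$$

Achievability is proved in Section V and the converse in Appendix A. Two anti-correlated noises with unit gains satisfy Definition 3, so (6) contains the pre-log of two found in [2].

*Example:* Let $K\ge3$ receivers with two antennas each hear three interferers. Suppose that any three of the planes $V_k$ meet only in zero, and that the gains are incommensurable. The ratio in (6) is at most $2$ for a line, at most $(K+1)/2$ for a plane, and equal to $2K/3$ for $T=\mathbb R^3$. Hence $\kappa=2K/3$. Any two receivers can cancel the noise completely, so the cut-set bound is $K$.

Incommensurability is not always needed for (6), as the rank-one result in [3] shows. But it cannot simply be dropped.

*Theorem 2:* For every $K\ge5$ there is a channel (1) with $K$ multi-antenna receivers and integer $A$ and $g$ such that any two receivers together can compute $(x_t,W_t)$, and the pre-log is exactly four. With the same noise and any incommensurable gains, the pre-log exceeds $3K/4$.

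The proof is given in Appendix B.

## IV. SOME EXTENSIONS

The proofs not given in this section are in Appendix C.

### A. Limited Feedback

Suppose that only some of the $m$ antenna outputs are fed back, and let $V_0$ be the span of the corresponding rows of $A$.

*Proposition 1:* Inclusion (4) and, for incommensurable gains, inclusion (5) remain valid if $\mathcal P$ is generated only by the unit vectors and the vectors $d(T)$ with $0\ne T\subseteq V_0$.

### B. Single-Antenna Receivers

Let all $m_k=1$. For incommensurable gains, (6) becomes

$$\kappa=\max_{\mathcal S\ne\emptyset}\ \frac{|\mathcal S|}{\operatorname{rank}\Sigma_{\mathcal S}},\tag{7}$$

where $\Sigma_{\mathcal S}$ is the noise covariance of the receivers in $\mathcal S$. Rescaling a noise is equivalent to rescaling a gain. Thus, in the unit-gain model of [2], formula (7) holds for every correlation matrix and almost all noise variances.

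Equal variances can also be covered. Take $K\ge2$ distinct primes $p_k=a_k^2+b_k^2$, unit gains, and noises $(a_kW^{(1)}+b_kW^{(2)})/\sqrt{p_k}$, where $W^{(1)},W^{(2)}$ are independent standard Gaussians. Multiplying output $k$ by $\sqrt{p_k}$ makes $A$ integer and the gains linearly independent over $\mathbb Q$. So $\kappa=K/2$, although no two noises are perfectly correlated or anti-correlated. This corrects the remark in [2, Sec. IV-B] that such channels have pre-log one.

Formula (7) agrees with the cut-set bound. Each of our two converses shows that this agreement can fail badly at other gains.

*Proposition 2:* For every $N\ge3$ there is a channel with $K=N^3$ single-antenna receivers and unit gains whose pre-log is exactly two, while the cut-set bound on its pre-log is at least $K^{1/3}/2$.

*Proof:* Take independent standard Gaussians $W_{ij}$, $1\le i<j\le N$, and put $W_{ji}=-W_{ij}$. Form $N$ groups of $N^2$ receivers. The noises in group $i$ are $\sum_{j\ne i}\lambda_jW_{ij}$, where $\lambda$ runs over $N^2$ points in general position in the $(N-2)$-dimensional affine space $\sum_j\lambda_j=1$. Include the noise $W_{12}$ in group 1 and $W_{21}$ in group 2. These two receivers give $\kappa\ge2$.

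Replacing group $i$ by one receiver that observes $(x+W_{ij})_{j\ne i}$ cannot decrease the sum capacity. Its space $V_i$ is spanned by the coordinates $\{i,j\}$, $j\neq i$. Order the coordinates. The first nonzero entries of the vectors in a subspace $T$ occupy exactly $\dim T$ positions, and each position belongs to only two of the $V_i$. Hence $\sum_i\dim(T\cap V_i)\le2\dim T$, and (4) gives $\kappa\le2$.

If the outputs in $\mathcal S$ do not determine $x$, then some noise value $w$ makes all noises in $\mathcal S$ equal to one. Because $w_{ji}=-w_{ij}$, the equation $\sum_j\lambda_jw_{ij}=1$ holds identically in $\lambda$ for at most one $i$. For any other $i$ it holds at no more than $N-2$ of the chosen points. Thus $|\mathcal S|\le2N^2$, and $d_k=1/(2N^2)$ satisfies the cut-set bound. ∎

Call a single-antenna channel of noise rank $r$ *in general position* if any $r$ of its noises are linearly independent and any $r+1$ of its outputs determine the input. Its cut-set bound is then $K/r$.

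*Corollary 1:* There are single-antenna channels in general position, with unit gains, rational noise covariance, and arbitrarily large $K/r$, whose pre-log is at most four. After almost every rescaling of the individual noises, the pre-log is $K/r$.

### C. Interference Channel

Replace $x_t$ in (1) by $x_{1,t}+\dots+x_{K,t}$. Transmitter $k$ has power $P$ and knows only $M_k$ and the past outputs of Receiver $k$. For two single-antenna receivers and unit gains this is the channel of [2, Sec. IV-C].

*Theorem 3:* For incommensurable gains there is a constant $\gamma'$ such that, for all $P>0$, the capacity region of this channel contains $(C_0(P)-\gamma')^+\mathcal P$ and is contained in $(C_0(P)+\gamma')\mathcal P$.

## V. ENCODING SCHEME AND ANALYSIS

We prove (5). All messages are placed in the fine digits of the first input. The other $n-1$ inputs carry one common description of the first noise vector. We begin by restricting the subspaces that have to be considered.

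*Lemma 1:* For every $c\ge0$, the maximum of $c^{\mathsf T}d(T)$ is attained by a subspace with a basis in $\mathbb F^r$.

*Proof:* This is the usual Harder–Narasimhan argument. Complexify the $V_k$, and let $\mu$ be the maximum over nonzero subspaces of $\mathbb C^r$. The function

$$\varphi(T)=\sum_kc_k\dim(T\cap V_k)-\mu\dim T$$

is nonpositive and satisfies $\varphi(T+T')+\varphi(T\cap T')\ge\varphi(T)+\varphi(T')$. Its zeros are therefore closed under sums, so there is a unique largest zero $T^*\ne0$.

Every automorphism of $\mathbb C$ that fixes $\mathbb F$ preserves each $V_k$. It therefore preserves $T^*$ and its reduced row echelon basis. The fixed field of these automorphisms is $\mathbb F$, so this basis lies in $\mathbb F^r$. Its real span has the same intersection dimensions as $T^*$. ∎

By Lemma 1 and time sharing, it suffices to achieve $C_0(P)d(T)$ when $T$ has a basis in $\mathbb F^r$. Let this basis form the rows of $G\in\mathbb F^{s\times r}$, and put $s_k=\dim(T\cap V_k)$.

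Choose $w_0\in\mathbb R^r$ so that the entries of $g'=g-Aw_0$ are linearly independent over $\mathbb F$. This is possible: by Definition 3, each of the countably many nonzero $\lambda\in\mathbb F^m$ excludes at most a hyperplane of values of $w_0$.

There are matrices $L_k$ and $B_k$ over $\mathbb F$ with $s_k$ rows such that $L_k$ has rank $s_k$ and $L_kA_k=B_kG$. Index the rows of all the $L_k$ together by $a$. Applying $L_k$ to its first output, Receiver $k$ obtains, for each of its $s_k$ indices $a$,

$$y_a=u_ax_1+\sum_{j=1}^sB_{aj}\Theta_j,\qquad\Theta=G(W_1+w_0x_1).\tag{8}$$

The $u_a$ are the entries of the vectors $L_kg_k'$, so they are linearly independent over $\mathbb F$. The transmitter learns $\Theta$ from the feedback.

Let $\Lambda_N\subset\mathbb F$ be the additive group generated by the products of at most $N$ of the numbers $B_{aj}$, including the empty product. It is free abelian, and its rank grows at most polynomially in $N$. Given $\epsilon>0$, we can therefore fix $N$ so that the ranks $\rho$ of $\Lambda_N$ and $\rho'$ of $\Lambda_{N+1}$ satisfy $\rho'\le(1+\epsilon)\rho$. Take bases $\mu_1,\dots,\mu_\rho$ and $\nu_1,\dots,\nu_{\rho'}$ of these two groups. Then

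$$\mu_iB_{aj}=\sum_lz_{aijl}\,\nu_l\quad\text{with integers }z_{aijl}.\tag{9}$$

Fix a positive integer $\Gamma\ge\max_{a,i}\sum_{j,l}|z_{aijl}|$.

Let $q$ be a large integer. Message $M_k$ consists of $s_k\rho$ digits $m_{ai}\in\{0,\dots,q-1\}$, one for each $i$ and each index $a$ of Receiver $k$. The numbers $\mu_iu_a$ are linearly independent over $\mathbb Q$. By Kronecker's theorem [14, Thm. 444], the line $\xi\mapsto(\mu_iu_a\xi)_{a,i}$ is dense modulo one. So for each message tuple there is a real $\xi$ with

$$\|\mu_iu_a\xi-m_{ai}/q\|<\frac1{4q}\quad\text{for all }a,i,\tag{10}$$

where $\|\cdot\|$ is the distance to the nearest integer. There are finitely many message tuples, so we can fix $\delta>0$ with $\delta^2\xi^2\le P$ for all of them.

The transmitter sends $x_1=\delta\xi$. It then rounds the fractional part of each of the $s\rho'$ numbers $\nu_l\Theta_j/\delta$ down to a multiple of $1/(4q\Gamma)$. In the remaining channel uses it sends these rounded values to all receivers. For this it uses a code of rate $R<C_0(P)$ whose codewords have power at most $P$ and whose maximal error probability vanishes.

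### A. Analysis

By (8) and (9),

$$\frac{\mu_iy_a}{\delta}=\mu_iu_a\xi+\sum_{j,l}z_{aijl}\,\frac{\nu_l\Theta_j}{\delta}.$$

The coefficients in the last sum are integers. A receiver that has decoded the common message therefore knows this sum modulo one to within $1/(4q)$. By (10) it knows each of its numbers $m_{ai}/q$ modulo one with error less than $1/(2q)$, and so it recovers all its digits.

Take the largest $q$ with $(4q\Gamma)^{s\rho'}\le e^{(n-1)R}$. As $n\to\infty$, the rate of Receiver $k$ satisfies

$$\frac{s_k\rho\log q}{n}\longrightarrow\frac{s_k\rho}{s\rho'}R\ge\frac{d_k(T)R}{1+\epsilon}.$$

Letting $R\to C_0(P)$ and $\epsilon\to0$ proves (5). ∎

## APPENDIX

Both converses begin by separating the coarse part of the input from its fine part. Fix a sequence of codes with vanishing error probability. Constants implied by $O(\cdot)$ depend only on the channel, and not on $P$ or the code. The notation $o(n)$ refers to fixed $P$ and fixed rates. Put

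$$S=(\lfloor X_1\rfloor,\dots,\lfloor X_n\rfloor),\qquad\tilde X_t=X_t-\lfloor X_t\rfloor.$$

If $U$ is independent and uniform on $[0,1)$, then $H(\lfloor X_t\rfloor)=h(\lfloor X_t\rfloor+U)$, and $\lfloor X_t\rfloor+U$ is within one of $X_t$. The Gaussian entropy bound and concavity give

$$H(S)\le\frac n2\log(1+P)+O(n).\tag{11}$$

### A. Proof of the Converse in Theorem 1

We use the following result of Bennett, Carbery, Christ, and Tao [5, Thm. 2.2]. Let the $A_k:\mathbb R^r\to\mathbb R^{m_k}$ be surjective and let $c_k\in[0,1]$. The integral

$$\int_{|w|\le1}\prod_kf_k(A_kw)^{c_k}\,dw\tag{12}$$

is bounded over all probability densities $f_k$ if and only if $\operatorname{codim}V\ge\sum_kc_k\operatorname{codim}(A_kV)$ for every subspace $V\subseteq\mathbb R^r$. With $T=V^\perp$ we have $\operatorname{codim}(A_kV)=\dim(T\cap V_k)$, so this condition is (3).

*Lemma 2:* If $c\in[0,1]^K$ satisfies (3), there is a constant $b$ such that every random vector $Z\in\mathbb R^r$ with finite second moment and finite differential entropy obeys

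$$h(Z)\le\sum_kc_kh(A_kZ)+\mathsf E|Z|^2+b.$$

*Proof:* Translating the $f_k$ shows that the bound on (12) holds on every unit ball. Cover $\mathbb R^r$ by unit balls centered on a lattice. It follows that $\psi(w)=e^{-|w|^2}\prod_kf_k(A_kw)^{c_k}$ has integral at most $e^b$, with $b$ independent of the $f_k$. Let $f_k$ be the density of $A_kZ$. Nonnegativity of relative entropy gives $h(Z)\le-\mathsf E\log\psi(Z)+b$, which is the claim. ∎

Let $c$ be a vertex of $\mathcal Q$, and put $\tilde Y_{k,t}=g_k\tilde X_t+A_kW_t$. The pair $(S,\tilde Y_k^n)$ determines the outputs of Receiver $k$. By Fano's inequality,

$$nR_k\le I(M_k;S)+h(\tilde Y_k^n)-h(\tilde Y_k^n\mid M,S)+o(n).$$

The second moments of $\tilde Y_{k,t}$ are bounded independently of $P$, so $h(\tilde Y_k^n)\le O(n)$. Also, $(M,W^{t-1})$ determines $X_t$ and $\tilde Y_k^{t-1}$. Hence

$$nR_k\le I(M_k;S)-\sum_th(A_kW_t\mid M,S,W^{t-1})+O(n)+o(n).\tag{13}$$

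Multiply by $c_k$ and sum over $k$. Since $c_k\le1$ and the messages are independent, $\sum_kc_kI(M_k;S)\le I(M;S)$.

Next apply Lemma 2 to the conditional laws of $W_t$ given $(M,S,W^{t-1})$. These almost surely have finite entropy, because $H(S)<\infty$, and the average of their second moments is the constant $\mathsf E|W_t|^2$. We obtain

$$n\,c^{\mathsf T}R\le I(M;S)-h(W^n\mid M,S)+O(n)+o(n).$$

Finally, $h(W^n\mid M,S)=h(W^n)-H(S\mid M)$. The right side is therefore at most $H(S)+O(n)+o(n)$. Since $\mathcal Q$ has finitely many vertices, (11) and (2) give (4). ∎

### B. Proof of Theorem 2

**The channel.** Let $N=K-3$ and $\ell=2^N$. Index the unit vectors $e_v$ of $\mathbb R^\ell$ by the strings $v\in\{0,1\}^N$.

For $i\ge2$, an *$i$-edge* is a pair of binary strings of equal length that differ only in position $i$ and whose first $i-1$ bits have even weight. For $2\le i\le N$, the set $\{0,1\}^N$ contains $\ell/4$ such edges, and they are disjoint.

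Each receiver $k$ is assigned a subspace $U_k\subset\mathbb R^\ell$ of dimension $\ell/4$.

- There are $N-1$ *edge receivers*, labeled $i=2,\dots,N$. The space $U_i$ is spanned by the vectors $e_v-e_{v'}$ over the $i$-edges $\{v,v'\}$.
- There are four *vertex receivers*. Split $\{0,1\}^N$ into four classes $\Omega_k$ according to the first bit and the parity of the weight. The space $U_k$ is spanned by the $e_v$ with $v\in\Omega_k$.

Any two of these subspaces meet only in zero. Indeed, a vector in $U_i$ changes sign when bit $i$ of its index is flipped. A vector in the space of a later edge receiver, or of a vertex receiver, cannot be nonzero at two strings that differ only in bit $i$. The four vertex spaces have disjoint supports.

Let $W_t$ be an $\ell\times\ell$ matrix of trace zero whose entries, except for the last diagonal one, are independent standard Gaussians. Let $E_k$ be an integer matrix whose columns form a basis of $U_k^\perp$. Receiver $k$ observes

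$$(x_t\mathsf I+W_t)E_k,\tag{14}$$

where $\mathsf I$ is the identity matrix.

Thus $r=\ell^2-1$ and $m_k=3\ell^2/4$. The map $W\mapsto WE_k$ is onto even on matrices of trace zero, because adding a multiple of $uu^{\mathsf T}$ with $0\ne u\in U_k$ adjusts the trace without changing $WE_k$. So (14) is a channel of the form (1) with integer coefficients.

Since $U_k^\perp+U_{k'}^\perp=\mathbb R^\ell$ for $k\ne k'$, any two receivers know $x_t\mathsf I+W_t$, and its trace reveals $x_t$. For incommensurable gains, the choice $T=\mathbb R^r$ in (6) gives a pre-log above $3K/4$.

**The pre-log is at least four.** Assign the numbers $\theta_k=1,\sqrt2,\sqrt3,\sqrt5$ to the vertex receivers, and let $\bar\theta$ be their mean. Let $\Delta$ be the diagonal matrix that equals $\theta_k$ on $\Omega_k$. Vertex receiver $k$ sees all columns outside $\Omega_k$, so it can compute

$$\operatorname{tr}\bigl((x_t\mathsf I+W_t)(\Delta-\theta_k\mathsf I)\bigr)=\ell(\bar\theta-\theta_k)x_t+\operatorname{tr}(W_t\Delta).$$

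These four outputs form a channel with $A=(1,1,1,1)^{\mathsf T}$. Its gains are nonzero and incommensurable, because the $\theta_k$ are linearly independent over $\mathbb Q$. By Theorem 1 it has pre-log four.

**Coupled runs.** For the converse we couple $\ell$ runs of the same code. A *run* is a pair $(M,W^n)$ with its true distribution. Put $D_t=\tilde X_t\mathsf I+W_t$. By Fano's inequality, every run satisfies

$$H\bigl(M_k\mid S,(D_tE_k)_{t\le n}\bigr)=o(n).\tag{15}$$

For $0\le j\le N$, a *$j$-system* is a jointly distributed family of runs indexed by $v\in\{0,1\}^j$ with two properties. First, all the runs have the same $S$. Second, for every $i$-edge $\{v,v'\}$ with $i\le j$,

$$M_i^v=M_i^{v'}\quad\text{and}\quad D_t^vE_i=D_t^{v'}E_i\ \text{ for all }t.\tag{16}$$

Let $\mathcal D_j$ be the linear space of matrix families $(D^v)_{v\in\{0,1\}^j}$ that satisfy the matrix equations in (16). Let $\mathcal N_j\subseteq\mathcal D_j$ consist of the families in which all traces vanish. A *lift* at level $j$ is a linear map $\beta:\mathbb R^{\{0,1\}^j}\to\mathcal D_j$ with $\operatorname{tr}\beta(x)^v=\ell x_v$ for all $v$.

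Let $J_1=\emptyset$, and for $j\ge2$ let $J_j$ be the set of even-weight strings of length $j-1$. The next lemma is where the special gains are used.

*Lemma 3:* At each level $j<N$ there is a lift with $\beta(x)^vE_{j+1}=0$ for all $v\in J_{j+1}$. At level $N$ there is a lift with $\beta(x)^vE_k=0$ for every vertex receiver $k$ and all $v\in\Omega_k$.

*Proof:* At level $N$ take $\beta(x)^v=\ell\,x\,e_v^{\mathsf T}$. The required identities follow from $U_k$ being orthogonal to the columns of $E_k$.

For $j<N$, let $v0$ and $v1$ be the strings of length $N$ obtained by appending $0$ or $1$ to $v$ and then padding with zeros. Take

$$\beta(x)^v=\ell\Bigl(\sum_ux_ue_{u0}\Bigr)(e_{v0}-e_{v1})^{\mathsf T}.$$

Its trace is $\ell x_v$. If $\{v,v'\}$ is an $i$-edge, then so are $\{v0,v'0\}$ and $\{v1,v'1\}$, and hence $(\beta(x)^v-\beta(x)^{v'})E_i=0$. If $v\in J_{j+1}$, then $\{v0,v1\}$ is a $(j+1)$-edge, and hence $\beta(x)^vE_{j+1}=0$. ∎

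Given a $j$-system and a lift, define

$$\Xi_t=(D_t^v)_v-\beta\bigl((\tilde X_t^v)_v\bigr)\in\mathcal N_j.$$

Its second moment is $O(1)$, since each run has its true distribution. Let $\mathbf M$ collect all messages of all runs. Write $\mathsf H$ for entropy relative to counting measure on discrete variables and Lebesgue measure on continuous ones. Define

$$\Phi_j=\mathsf H(\mathbf M,\Xi^n\mid S)=H(\mathbf M\mid S)+h(\Xi^n\mid\mathbf M,S).$$

This quantity does not depend on the lift. By induction on $t$, the pair $(\mathbf M,\Xi^{t-1})$ determines the past noises of all runs, and hence their time-$t$ inputs. Changing the lift therefore adds to $\Xi_t$ an $\mathcal N_j$-valued function of $(\mathbf M,\Xi^{t-1})$. For fixed $\mathbf M$, this is a bijection of $\mathcal N_j^n$ that preserves Lebesgue measure, by Fubini's theorem. It preserves both the existence of conditional densities and their entropies.

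A $0$-system is a single run. With the lift $\beta(x)=x\mathsf I$ we have $\Xi_t=W_t$. Since $S$ is a function of $(M,W^n)$,

$$\Phi_0=H(M)+h(W^n)-H(S).\tag{17}$$

**Doubling.** Let $1\le j\le N$, and suppose that a $(j-1)$-system with finite $\Phi_{j-1}$ has been constructed. Use the lift of Lemma 3, and put

$$\mathbf M_J=(M_j^v)_{v\in J_j},\qquad Z_t=(D_t^vE_j)_{v\in J_j}.$$

Both are empty when $j=1$. By the choice of lift, $Z_t=\pi\Xi_t$, where $\pi$ is the linear map $(\xi^v)_v\mapsto(\xi^vE_j)_{v\in J_j}$ on $\mathcal N_{j-1}$. Choose linear coordinates $\Xi_t\leftrightarrow(Z_t,\Xi_t^\circ)$, with $Z_t$ in the range of $\pi$ and $\Xi_t^\circ$ in its kernel. The chain rule gives

$$\Phi_{j-1}=\mathsf H(\mathbf M_J,Z^n\mid S)+\mathsf H(\mathbf M,\Xi^{\circ n}\mid S,\mathbf M_J,Z^n)+O(n).\tag{18}$$

Both entropies are bounded above and their sum is finite, so both are finite.

Draw two copies of the system that share $(S,\mathbf M_J,Z^n)$ and are conditionally independent given it. Append $0$ to the indices of one copy and $1$ to those of the other. The old edges lie within the copies, and the shared variables give (16) on the $j$-edges. So the result is a $j$-system.

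Applying the old lift to each half gives a lift at level $j$, because both sides of each new edge equation are zero. Moreover,

$$\mathcal N_j=\{(\xi,\xi')\in\mathcal N_{j-1}^2:\pi\xi=\pi\xi'\}.$$

Linear coordinates on this space consist of one $Z$ and two copies of $\Xi^\circ$. By conditional independence, $\Phi_j$ is given by the right side of (18) with the second entropy doubled. In particular it is finite. By the second-moment bound and (15), the first entropy in (18) satisfies

$$h(Z^n\mid S)+H(\mathbf M_J\mid S,Z^n)\le O(n)+o(n).$$

Therefore $\Phi_j\ge2\Phi_{j-1}-O(n)-o(n)$. After $N$ steps, (17) yields

$$\Phi_N\ge\ell\bigl(H(M)-H(S)\bigr)-O(n)-o(n).\tag{19}$$

**The pre-log is at most four.** Evaluate $\Phi_N$ with the level-$N$ lift of Lemma 3:

$$\Phi_N=h(\Xi^n\mid S)+H(\mathbf M\mid S,\Xi^n).$$

The first term is at most $O(n)$. In the second, each receiver has $\ell$ messages, one in each run.

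For an edge receiver, (16) shows that $\ell/4$ of them are repetitions of others. For a vertex receiver $k$ and $v\in\Omega_k$, we have $D_t^vE_k=\Xi_t^vE_k$. By (15), these $\ell/4$ messages contribute only $o(n)$. Hence

$$\Phi_N\le\frac{3\ell}{4}H(M)+O(n)+o(n).$$

Together with (19) this gives $H(M)\le4H(S)+O(n)+o(n)$. By (11), the sum rate is at most $2\log(1+P)+O(1)$, so the pre-log is at most four. ∎

### C. Proofs for Section IV

*Proof of Proposition 1:* The unit vectors need no feedback. The space $V_0$ has a basis in $\mathbb F^r$, so Lemma 1 also holds for the maximum over $T\subseteq V_0$. For such $T$ the transmitter still learns $\Theta$, and the scheme is unchanged.

For the converse, let $c$ be a vertex of the polytope of all $c\in[0,1]^K$ that satisfy (3) for $T\subseteq V_0$. Let the rows of $A_k^0$ be a basis of $V_k\cap V_0$, and complete them by the rows of $A_k^1$ to a basis of $V_k$.

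The inputs depend on the noise only through the combinations in $V_0$. Given these combinations at time $t$, the vector $A_k^1W_t$ is a nondegenerate Gaussian that is independent of $(M,S,W^{t-1})$. So we may replace $A_k$ by $A_k^0$ in (13) at a cost of $O(n)$, dropping the entropy term if $V_k\cap V_0=0$. The spaces $V_k\cap V_0$ satisfy (3) for every $T$, and the rest of Appendix A applies. ∎

*Proof of Corollary 1:* Start from the channel (14). In the $(r+1)$-dimensional space of linear forms in $(x,W)$, Receiver $k$ observes a rational subspace $\mathcal L_k$ of dimension $m_k$. No $\mathcal L_k$ contains the form $x$, and any two of them span the whole space.

We choose $m_k$ forms from each $\mathcal L_k$. We require that each has a nonzero coefficient of $x$. We also require that, in the list consisting of all chosen forms and $x$ itself, any $r+1$ members are linearly independent.

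Each requirement can be met separately. For the first, use $g_k\ne0$. For the second, use Rado's theorem [15]: a finite family of subspaces has linearly independent representatives if every subfamily spans a space of dimension at least its size. This holds for any $r+1$ members of our list. A subfamily that involves at most one receiver spans enough because $\dim\mathcal L_k=m_k$ and $x\notin\mathcal L_k$, and any other subfamily spans everything.

Each requirement is thus the nonvanishing of a nonzero polynomial, so some rational choice meets them all. Normalize the chosen forms to have unit gain, and give each to a separate receiver. The resulting channel has rational covariance and is in general position. Its number of receivers divided by $r$ exceeds $3(N+3)/4$. Splitting receivers cannot increase the sum capacity, so its pre-log is at most four. The last assertion follows from (7). ∎

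*Proof of Theorem 3:* The sum of the inputs has power at most $K^2P$, so (4) gives the outer bound. If $m=r$, then $\mathcal P$ is the standard simplex and time sharing gives the inner bound.

If $m>r$, some nonzero $\lambda\in\mathbb F^m$ annihilates $A$, so $g'$ is not in the range of $A$. The matrix $(g'\ \ A)$ then has full column rank. Hence $\Theta=\sum_k\Theta^{(k)}$, where $\Theta^{(k)}$ is a linear function of $Y_{k,1}$.

Transmitter $k$ first sends $\delta\xi_k$. Here $\xi_k$ satisfies (10) to accuracy $1/(4qK)$, with the digits of all other receivers replaced by zero, and $\delta$ is small enough to meet all power constraints. Then $\sum_k\xi_k$ satisfies (10).

Next, Transmitter $k$ rounds the fractional parts of the numbers $\nu_l\Theta_j^{(k)}/\delta$ down to multiples of $1/(4q\Gamma K)$. By the analysis in Section V, the receivers need only the sums over $k$ of the resulting integers. We let the channel compute these sums, as in [16].

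Small $P$ is covered by enlarging $\gamma'$. For large $P$, take a prime $p\in(\sqrt P/2,\sqrt P]$ and write the integers in base $\lfloor p/K\rfloor$. Sums of corresponding digits are below $p$, so it suffices to deliver them modulo $p$.

All transmitters encode their digits with the same linear code over the field of $p$ elements and send the code symbols as integers in $\{0,\dots,p-1\}$. Each receiver divides one antenna output by its nonzero gain, rounds, and reduces modulo $p$. It then sees the codeword of the sum in additive iid noise of entropy $O(1)$. A random linear code of rate $\log p-O(1)$ is reliable for all receivers.

The description is therefore conveyed at rate $\log\lfloor p/K\rfloor-O(1)=C_0(P)-O(1)$. The rate calculation of Section V completes the proof. ∎
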